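\documentclass[10pt,a4paper]{article}
\usepackage[textheight=640pt]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CW}{\operatorname{CW}}
\newcommand{\cw}{\operatorname{cw}}
\newcommand{\AR}{\widetilde{\operatorname{R}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Barrier for Very Rectangular Matrix Multiplication\\
Is Exact for Non-Triangular Complex Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
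\maketitle

\noindent\textbf{Abstract.}
We study the best upper bound on the rectangular matrix multiplication exponent
$\omega(p)$ that can be obtained from a fixed intermediate tensor $T$. Christandl,
Le~Gall, Lysikov and Zuiddam proved a barrier for this quantity. We prove a converse
for every concise complex tensor whose three dimensions are at least two. For all
sufficiently large $p$, depending on $T$, the barrier is attained exactly, except
possibly when $T$ is equivalent to an invertible triangular matrix of linear forms.
In the triangular case it is attained up to $O(1/p)$. For $n\times n\times n$ tensors
that are triangular in no direction, which includes generic tensors with $n\ge3$,
the barrier is exact for all sufficiently thin matrix shapes. For each fixed
Coppersmith--Winograd tensor $\CW_q$ with $q\ge2$, over any field, the best obtainable
bound is $p+1+p^{-1+o(1)}$ as $p\to\infty$, and a bound of this form is already reached
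by setting variables to zero.

\tableofcontents

\section{Introduction}

How large a matrix product can be extracted from the powers of a given tensor?

Let $\omega(a,b,c)$ be the exponent of multiplying an $m^a\times m^b$ matrix by an
$m^b\times m^c$ matrix, and let $\omega(p)=\omega(1,1,p)$. The size of the matrices
forces $\omega(p)\ge p+1$. Lotti and Romani~\cite{LR83} proved
$\omega(p)\le p+1+O(1/\log p)$. As Alman, Li and Pratt point
out~\cite[Section~8.1]{ALP26}, the later work on the laser method did not improve the
order of this error term. After OpenAI's proof that $\omega(1)\le9/4$~\cite{Ope26}, the
bound was improved to $\omega(p)\le p+1+1/(4p)$ for $p\ge1/2$~\cite{Uzn26,AvdBZ26}.

Most upper bounds of this kind are proved by finding matrix products inside the powers
of an intermediate tensor of small rank. Christandl, Le~Gall, Lysikov and
Zuiddam~\cite{CLLZ20} proved a barrier that limits what each intermediate tensor can
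give. A barrier does not tell us what the tensor does give, and in their numerical
comparisons there is a gap between the barriers and the constructions.

In this paper we close the gap for very rectangular products, for all complex tensors
outside one explicit class. Inside that class we close it up to an error that tends to
zero. We do not improve the bounds on $\omega(p)$ itself.

\subsection{What can an intermediate tensor prove?}

Let $T\in X\otimes Y\otimes Z$. Unless we say otherwise the field is $\CC$, and
logarithms are to base two. An \emph{intermediate tensor} is a concise tensor with
$\dim X,\dim Y,\dim Z\ge2$. Concise means that no leg can be replaced by a proper
subspace. This costs no generality, and the condition on the dimensions only excludes
matrices. We write $\le$ for restriction, $\unlhd$ for degeneration, $\AR$ for
asymptotic rank, $\mm r$ for the unit tensor, and
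\[
\mm{n_1,n_2,n_3}=\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}\sum_{k=1}^{n_3}x_{ij}y_{jk}z_{ki}.
\]
By the asymptotic sum inequality~\cite{LR83}, a reduction
\begin{equation}\label{eq:reduction}
\mm{\ceil{m^a},\ceil{m^b},\ceil{m^c}}^{\oplus s}\unlhd T^{\otimes k},\qquad m\ge2,
\end{equation}
proves $\omega(a,b,c)\le k\log_m\AR(T)-\log_m s$. We denote the infimum of these bounds
by $\omega_T(a,b,c)$, and we put $\omega_T(p)=\omega_T(1,1,p)$. In the terminology
of~\cite{CLLZ20}, this is the best bound that a $T$-method gives.

The barrier is stated in terms of Strassen's upper support functionals~\cite{Str91}.
For a probability vector $\theta=(\theta_1,\theta_2,\theta_3)$ they are defined by
\[
\log\zeta^\theta(T)=\min_{\text{bases}}\ \max_P\ \sum_{i=1}^3\theta_iH(P_i),
\]
where $P$ is a probability distribution on the support of $T$, the $P_i$ are its
marginals and $H$ is the Shannon entropy. Applying $\zeta^\theta$
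to~\eqref{eq:reduction} and using $\zeta^\theta(T)\le\AR(T)$ gives the barrier
of~\cite{CLLZ20}:
\begin{equation}\label{eq:barrier}
\omega_T(a,b,c)\ \ge\ B_T(a,b,c):=\max_\theta
\frac{\theta_1(a+b)+\theta_2(b+c)+\theta_3(a+c)}{\log\zeta^\theta(T)}\,\log\AR(T).
\end{equation}
We put $B_T(p)=B_T(1,1,p)$. The functionals that matter most for large $p$ are the
\emph{edge functionals} $\zeta_\rho=\zeta^{(0,\rho,1-\rho)}$. Define
\[
N(T)=\min_{0\le\rho\le1}\zeta_\rho(T),\qquad \sigma(T)=\frac{\log\AR(T)}{\log N(T)}.
\]
Then~\eqref{eq:barrier} implies
\begin{equation}\label{eq:linear}
\omega_T(p)\ge B_T(p)\ge\sigma(T)\,(p+1).
\end{equation}

\subsection{History of barriers and their converses}

Ambainis, Filmus and Le~Gall~\cite{AFL15} bounded the power of the laser method on the
Coppersmith--Winograd tensors~\cite{CW90}. Their bound also covers a variant in which
blocks may be merged. Barriers for arbitrary degenerations were proved by
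Alman~\cite{Alm19} and by Christandl, Vrana and Zuiddam~\cite{CVZ19} for square products,
and in~\cite{CLLZ20} for rectangular products.

In the other direction, Strassen~\cite{Str91} showed that the support functionals give
the exact rate at which unit tensors can be extracted from a tensor with tight support.
Generic tensors of large format have no tight support, so this approach does not apply
to them.

The closest earlier result is due to Alman, Li and Pratt~\cite{ALP26}. They show for
every tensor that $\zeta_\rho(T)$ is approached by matrix multiplication tensors
contained in the powers of $T$, and that $N(T)$ is the asymptotic commutative rank of
$T$. In our terms, the barrier is exact for the shape $(0,0,1)$ of an inner product,
which is the limit $p=\infty$. For a generic $n\times n\times n$ tensor their theorem is
satisfied by inner products alone. To reach a finite $p$ one must also make the two short
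sides exponentially large, and this must cost nothing in the two large legs.

We use their results as a tool. Our second tool is OpenAI's inequality for sums of
tensors that share one leg~\cite{Ope26}, for which there are several
expositions~\cite{AvdBZ26,Li26,DLSW26}.

\subsection{New converses for rectangular matrix multiplication}

We view $T$ as a matrix of linear forms in the $x$-variables, with rows indexed by a
basis of $Y$ and columns by a basis of $Z$. Its evaluations are the \emph{slices} of $T$.

\begin{definition}
The tensor $T$ is \emph{triangular} (along $X$) if for suitable bases of $Y$ and $Z$
this matrix is square and upper triangular, with nonzero linear forms on the diagonal.
It is \emph{unipotent} if, in addition, these forms are all proportional.
\end{definition}

The diagonal forms are the factors of the determinant, so the last condition does not
depend on the chosen triangular form.

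\subsubsection{Exact values}

\begin{theorem}\label{thm:main}
Let $T$ be a complex intermediate tensor that is not triangular. There is a number
$p_0(T)$ such that for all $p\ge p_0(T)$,
\[
\omega_T(p)=B_T(p)=\sigma(T)\,(p+1).
\]
More precisely, for each such $p$ there are restrictions
$\mm{m,m,\ceil{m^p}}\le T^{\otimes k}$ with $m\to\infty$ and $N(T)^k=m^{p+1+o(1)}$.
\end{theorem}

The second statement does not involve the asymptotic rank, which is usually unknown. It
gives the optimal rate of extraction in terms of the explicit number $N(T)$,
see~\eqref{eq:HN}. It also shows that in this range neither degenerations nor direct sums
in~\eqref{eq:reduction} improve the bound. For cubic formats we obtain all thin shapes.

\begin{theorem}\label{thm:thin}
Let $T$ be a complex intermediate tensor of format $n\times n\times n$ that is not
triangular along any of its three legs. There is an $\eps(T)>0$ such that
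\[
\omega_T(a,b,c)=B_T(a,b,c)
\]
for all $a,b,c>0$ with $\min(a,b,c)\le\eps(T)\max(a,b,c)$.
\end{theorem}

In particular, for these tensors the barrier on $\omega(p)$ is exact both for small and
for large $p$.

\begin{remark}
The first column of a triangular tensor is a contraction along $Z$ of rank one. So
Theorem~\ref{thm:thin} applies whenever no contraction of $T$ along a leg has rank one.
This holds for the small Coppersmith--Winograd tensors $\cw_q$ with $q\ge2$. It also
holds for generic tensors with $n\ge3$, because the matrices of rank at most one have
codimension $(n-1)^2\ge n$.
\end{remark}

\subsubsection{Triangular tensors and the Coppersmith--Winograd tensors}

Unit tensors are triangular, and for them the conclusion of Theorem~\ref{thm:main} would
say that $\omega(p)=p+1$ for large $p$. We do not decide whether this is true, and we
assume neither answer. The next theorem shows that this one question determines whether
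the linear bound~\eqref{eq:linear} is attained for any triangular tensor.

\begin{theorem}\label{thm:triangular}
Let $T$ be a triangular complex intermediate tensor.
\begin{enumerate}[label=\upshape(\roman*)]
\item As $p\to\infty$ we have $\omega_T(p)\le\sigma(T)(p+1)+O(1/p)$, with a constant that
depends on $T$. In particular $\omega_T(p)=B_T(p)+O(1/p)$.
\item We have $\omega_T(p)=\sigma(T)(p+1)$ for some $p\ge1$ if and only if $T$ is not
unipotent and $\omega(p')=p'+1$ for some $p'\ge1$.
\end{enumerate}
\end{theorem}

The big Coppersmith--Winograd tensors are unipotent and have $\sigma=1$. It was shown
in~\cite{CLLZ20} that they cannot prove $\omega(p)=p+1$. We determine how close they
come, up to a factor $O(\log^2p)$.

\begin{theorem}\label{thm:cw}
Fix $q\ge2$ and an arbitrary field. There is a $c_q>0$ such that, as $p\to\infty$,
\[
\frac{c_q}{p\log^2p}\ \le\ \omega_{\CW_q}(p)-(p+1)\ \le\ \frac{C_q+o(1)}{p},
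\qquad C_q=\frac{(q+1)(q+2)\ln(q+2)}{2q\ln^2q}.
\]
The upper bound is obtained by setting variables of powers of $\CW_q$ to zero.
\end{theorem}

So the order $1/p$ of~\cite{Uzn26}, with a worse constant, is already available from one
fixed tensor and the weakest notion of reduction. The lower bound is an evaluation
of~\eqref{eq:barrier}.

\subsubsection{The construction in outline}

The main case of Theorem~\ref{thm:main} is an $n\times n$ matrix of linear forms, with
$n\ge2$, that has no block triangular form. We show that its square contains a matrix
pencil with a block that has more columns than rows. Such a block supplies a short side
of a matrix product. However, passing to the pencil wastes part of $Y$ and $Z$, and we
cannot afford any exponential loss in these legs.

We therefore pass to the pencil only on a set $U$ containing a small fraction $\eta$ of
the positions of a large power. We use exponentially many sets $U$ at once, so that the
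variables wasted by one set are used by another. For this to work, the letter frequencies
outside $U$ must offset the bias inside $U$. The absence of a block triangular form is
what allows us to prescribe these frequencies at no cost. For the Coppersmith--Winograd
tensors we leave the bias uncorrected. This loses $O(\eta^2)$ per position and leads to
the error term $1/p$.

The numbers $p_0(T)$ and $\eps(T)$ come from a local argument, and we do not estimate
them. Our results do not address square matrix multiplication.

\subsection{Overview of the next sections}

Section~\ref{sec:tools} collects the known results that we use and reformulates the
problem in terms of spectral points. Section~\ref{sec:exact} proves
Theorems~\ref{thm:main} and~\ref{thm:thin}. Section~\ref{sec:tri} proves
Theorems~\ref{thm:triangular} and~\ref{thm:cw}.

\section{Spectral points and achievable shapes}\label{sec:tools}

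\subsection{Spectral points}

A \emph{spectral point} is a map $F$ from tensors to $\RR_{\ge0}$ that is monotone under
restriction, additive under $\oplus$ and multiplicative under $\otimes$, with
$F(\mm1)=1$. We use the following results of Strassen~\cite{Str87,Str88}. Spectral points
are monotone under degeneration, and $\AR(T)=\max_FF(T)$. If $F(S)\le F(T)$ for all $F$,
then $S^{\otimes d}\le\mm{2^{o(d)}}\otimes T^{\otimes d}$. Finally, for each $F$ there
are $u,v,w\in[0,1]$ with $u+v+w\ge2$ and
\[
F(\mm{n_1,n_2,n_3})=n_1^un_2^vn_3^w .
\]
In particular, each of $u,v,w$ is at most the sum of the other two, and $u+v\ge1$.
Whenever a spectral point $F$ is given, $u,v,w$ denote its exponents and
\[
\Delta=u+v-w\ge0,\qquad \rho=\frac{v}{u+v}.
\]
Then $v=\rho(w+\Delta)$ and $u=(1-\rho)(w+\Delta)$, so that
\begin{equation}\label{eq:split}
ua+vb+wc=w\bigl(\rho(b+c)+(1-\rho)(a+c)\bigr)+\Delta\bigl(\rho b+(1-\rho)a\bigr).
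\end{equation}

\begin{definition}
The set of \emph{achievable shapes} of a nonzero tensor $T$ is
\[
\cA(T)=\{(a,b,c)\in\RR_{\ge0}^3: ua+vb+wc\le\log F(T)\text{ for every spectral point }F\}.
\]
\end{definition}

This set is closed and convex. As long as the coordinates stay nonnegative, we remain in
it when we decrease a coordinate. We also remain in it under an \emph{exchange}, which
subtracts some $t\ge0$ from two coordinates and adds $t$ to the third.

\begin{lemma}\label{lem:duality}
Let $T$ be an intermediate tensor, and let $\lambda(a,b,c)\in\cA(T)$ with $\lambda>0$.
Then there are restrictions $\mm{\ceil{m^a},\ceil{m^b},\ceil{m^c}}\le T^{\otimes k}$ with
$m\to\infty$ and $k=(1/\lambda+o(1))\log m$. In particular
$\omega_T(a,b,c)\le\lambda^{-1}\log\AR(T)$.
\end{lemma}
\begin{proof}
A space of matrices of rank at most one has a common row space or a common column space
of dimension one. So $T$ has a contraction of rank at least two along each leg. Hence
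$T^{\otimes3}\ge\mm{2,2,2}\ge\mm2$, and $\log F(T)\ge2/3$ for all $F$. For an integer
$j\ge1$ let $M=\mm{2^{\ceil{ja}},2^{\ceil{jb}},2^{\ceil{jc}}}$. For all $F$,
\[
\log F(M)\le(j/\lambda)\log F(T)+3\le(\ceil{j/\lambda}+5)\log F(T).
\]
Thus $M^{\otimes d}\le T^{\otimes k}$ with $k=(\ceil{j/\lambda}+5)d+o(d)$. Take
$m=2^{jd}$, and let first $d$ and then $j$ tend to infinity.
\end{proof}

A sum $T=T_1+\dots+T_r$ is a \emph{partial direct sum sharing $X$} if its summands use
pairwise disjoint sets of $y$-variables and pairwise disjoint sets of $z$-variables. If
$w>0$, then $F^{1/w}$ is superadditive on such sums. This is due to OpenAI~\cite{Ope26};
see \cite[Lemma~4.6]{AvdBZ26} or \cite[Theorem~2.8]{Li26} for this formulation. By the
weighted AM--GM inequality, for nonzero $T_i$ and any probability vector $\pi$,
\begin{equation}\label{eq:shared}
\log F(T)\ge wH(\pi)+\sum_i\pi_i\log F(T_i).
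\end{equation}
For $w=0$ this holds by monotonicity. For partial direct sums sharing $Z$, the same
inequality holds with $v$ in place of $w$.

\subsection{Stable factors and edge functionals}

A tensor has \emph{size} $k\times l$ if $\dim Y=k\ge1$ and $\dim Z=l\ge1$. Its slices are
linear maps $Z^*\to Y$. For a subspace $V\subseteq Z^*$ let $T(V)$ be the span of the
images of $V$ under all slices. The tensor is \emph{semistable} if
$\dim T(V)\ge(k/l)\dim V$ for all $V$. It is \emph{stable} if, moreover, the inequality
is strict for $0\ne V\ne Z^*$. These are the usual notions for representations of a
Kronecker quiver~\cite{Kin94}. A tensor with an invertible slice is semistable.

Let $T$ be concise. Refining its Harder--Narasimhan filtration by Jordan--H\"older
filtrations puts $T$ in block triangular form with stable diagonal blocks
$T_1,\dots,T_r$, say of sizes $k_i\times l_i$. We call these the \emph{stable factors}
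of $T$. Scaling the blocks shows that $T$ degenerates to their partial direct sum sharing
$X$. If all stable factors have size $1\times1$, then $T$ is triangular.

Alman, Li and Pratt~\cite[Theorems~1.1, 1.2 and~1.5]{ALP26} proved that for
$\xi\in[0,1]$ the edge functional $\zeta_\xi$ is a spectral point, and that
\begin{align}
\zeta_\xi(T)&=\sum_i k_i^{\xi}\,l_i^{1-\xi},\label{eq:HN}\\
\zeta_\xi(T)&=\sup\{\zeta_\xi(M)^{1/d}: M\le T^{\otimes d},\ M\text{ a matrix
multiplication tensor}\}.\label{eq:ALP}
\end{align}
They state~\eqref{eq:HN} for the Harder--Narasimhan factors. The refinement does not
change the sum, because it splits a factor into blocks with the same ratio $k/l$. In
particular, a semistable tensor of size $k\times l$ has $\zeta_\xi=k^\xi l^{1-\xi}$.

By~\eqref{eq:split}, every matrix multiplication tensor satisfies
$F(M)\ge\zeta_\rho(M)^w$. So~\eqref{eq:ALP} gives, for every nonzero tensor $T$,
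\begin{equation}\label{eq:edge}
F(T)\ge\zeta_\rho(T)^w .
\end{equation}
When the two dimensions differ we get more. Write $\log^+x=\max(\log x,0)$.

\begin{lemma}\label{lem:semistable}
If $T$ is semistable of size $k\times l$, then
$\bigl(\log^+(l/k),\,\log^+(k/l),\,\log\min(k,l)\bigr)\in\cA(T)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:ALP} with $\xi=1/2$ and compactness, there is an $(a,b,c)\in\cA(T)$ with
$(b+c)+(a+c)=\log k+\log l$. The flattening ranks give $b+c\le\log k$ and
$a+c\le\log l$, so both are equalities. Now make the exchange that subtracts $\min(a,b)$
from the first two coordinates.
\end{proof}

\subsection{Repairing holes}

The next lemma is a two-leg form of the hole-fixing arguments of~\cite{DWZ23,VXXZ24}. We
include its short proof.

\begin{lemma}\label{lem:holes}
Fix $\eps>0$ and $C>1$. Let $R$ be a tensor whose $y$-variables are divided into at most
$C^d$ parts, and likewise its $z$-variables. Suppose that a finite group of automorphisms
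of $R$ permutes the $y$-parts transitively and the $z$-parts transitively. Let $R'$ be
obtained by setting to zero at most a fraction $2^{-\eps d}$ of the $y$-parts and of the
$z$-parts. Then for large $d$ and all $F$ we have $F(R)\le C'F(R')$, where $C'$ depends
only on $\eps$ and $C$.
\end{lemma}
\begin{proof}
Let $\delta=2^{-\eps d}$, and let $I_0,J_0$ be the sets of deleted parts. For sets $I,J$
of parts let $R[I,J]$ be the corresponding subtensor. By transitivity and Markov's
inequality, some group element $g$ satisfies $|I\cap gI_0|\le3\delta|I|$ and
$|J\cap gJ_0|\le3\delta|J|$. We have
\[
R[I,J]=R[I\setminus gI_0,\,J\setminus gJ_0]+R[I\cap gI_0,\,J]
+R[I\setminus gI_0,\,J\cap gJ_0].
\]
The first summand is a restriction of $R'$. In each of the other two, the product
$|I||J|$ has been multiplied by at most $3\delta$. We start from $R$ and repeat this step
on the last two summands. They vanish at depth $j$ once $(3\delta)^jC^{2d}<1$, which for
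large $d$ holds with $j$ independent of $d$. A sum of tensors is a restriction of their
direct sum, so $F(R)\le2^jF(R')$.
\end{proof}

\section{Converses for non-triangular tensors}\label{sec:exact}

For a square stable factor, Lemma~\ref{lem:semistable} only gives an inner product. The
central step of the paper is the following improvement.

\begin{theorem}\label{thm:stable}
Let $T$ be a stable complex tensor of size $n\times n$ with $n\ge2$. There is a
$\gamma>0$ such that $(\gamma,\gamma,\log n-\gamma)\in\cA(T)$. That is, every spectral
point satisfies
\[
\log F(T)\ge w\log n+\gamma\Delta.
\]
\end{theorem}

In Sections~\ref{sec:pencil}--\ref{sec:packing} we fix such a $T$. We put
$S=T^{\otimes2}$, which has size $L\times L$ with $L=n^2$.

\subsection{A pencil with a wide block}\label{sec:pencil}

Any two slices of $S$ form a matrix pencil, which is obtained from $S$ by a linear map on
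the first leg only. By Kronecker's normal form~\cite[Chapter~XII]{Gan59}, in suitable
bases a pencil consists of zero rows, zero columns and a block diagonal part. Each block
is either square with an invertible slice, or the standard block of size $k\times(k+1)$
with $k\ge1$, or the transpose of such a block. All these blocks are semistable. We call
the blocks of size $k\times(k+1)$ \emph{wide}. The generic slice of any other block is
injective.

\begin{lemma}\label{lem:pencil}
Some pencil of slices of $S$ has a wide block.
\end{lemma}
\begin{proof}
Suppose first that $T$ has no invertible slice. Let $A$ be a slice of maximal rank. By
semistability the slices have no common kernel, so some slice $B$ does not vanish on
$\ker A$. If the pencil $(A,B)$ had no wide block, then $A$, having maximal rank, would
be injective on every block. Its kernel would be spanned by the zero columns, and $B$
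would vanish on it. So $(A,B)$ has a wide block. The pencil $(A\otimes A,B\otimes A)$
consists of copies of $(A,B)$ together with zero rows and columns, so it has one too.

Now suppose that $T$ has an invertible slice. After a change of basis, the identity $I$
is a slice. The Motzkin--Taussky theorem~\cite{MT55} says that two complex matrices
commute if all their linear combinations are diagonalizable. So if all slices were
diagonalizable, they would have a common eigenvector, which contradicts stability. After
subtracting a multiple of $I$, we thus find a slice $A$ with a nilpotent Jordan block of
some size $k\ge2$.

The pencil $(A\otimes I,I\otimes A)$ then has a direct summand given by multiplication by
$s$ and by $t$ on $\CC[s,t]/(s^k,t^k)$. As a pencil, this summand splits into the maps
from degree $j$ to degree $j+1$. The part from degree $2k-3$ to degree $2k-2$ is the wide
block of size $1\times2$.
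\end{proof}

\subsection{Prescribing letter frequencies}

Fix any bases of the second and third legs of $S$, indexed by $[L]=\{1,\dots,L\}$. The
$y$-variables and the $z$-variables of $S^{\otimes d}$ are then words in $[L]^d$. The
\emph{type} of a word is its empirical distribution. Let $S^{\otimes d}[P,Q]$ be the
subtensor on the $y$-words of type $P$ and the $z$-words of type $Q$.

\begin{lemma}\label{lem:bulk}
For all distributions $P,Q$ on $[L]$ that are sufficiently close to uniform, there are
types $P_d\to P$ and $Q_d\to Q$ such that every spectral point satisfies
\[
\log F(S^{\otimes d}[P_d,Q_d])\ge wd\bigl(\rho H(P)+(1-\rho)H(Q)\bigr)-o(d).
\]
\end{lemma}

The proof uses scaling by triangular matrices to prescribed marginals, a problem studied
in general by Franks~\cite{Fra18}. We need only a local version, which we prove directly.

\begin{proof}
\emph{Step 1: uniform marginals.} Write $T=\sum_ix_iA_i$. Since $T$ is stable, its only
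endomorphisms are scalars, and in suitable bases of $Y$ and $Z$ we have
$\sum_iA_iA_i^*=\sum_iA_i^*A_i=I/n$~\cite{Kin94}. Consider the map
$\Phi(E)=n\sum_iA_iEA_i^*$ on Hermitian matrices, with the Hilbert--Schmidt inner
product. For Hermitian $E_1,E_2$ we have
\[
n\sum_i\|E_1A_i-A_iE_2\|^2=\|E_1\|^2+\|E_2\|^2-2\langle E_1,\Phi(E_2)\rangle .
\]
The left side vanishes only if $E_1=E_2$ is scalar. So the largest singular value of
$\Phi$ is $1$, and it is simple. The same is then true of $\Phi\otimes\Phi$, which is the
corresponding map for the slices $A_i\otimes A_j$.

Now write $S=\sum_ix_iS_i$ in the fixed bases, ordered in any way. We have shown that
there are invertible $g_0,h_0$ such that the matrices $B_i=g_0S_ih_0^*$ satisfy
$\sum_iB_iB_i^*=\sum_iB_i^*B_i=I/L$, and such that $1$ is a simple singular value of
$\Psi(E)=L\sum_iB_iEB_i^*$. These properties survive when we multiply $g_0$ and $h_0$ on
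the left by unitary matrices. By the QR decomposition we may therefore take $g_0,h_0$
upper triangular.

\emph{Step 2: nearby marginals.} For invertible upper triangular $g,h$ consider
\[
\mu(g,h)=\Bigl(\sum_i gB_ih^*hB_i^*g^*,\ \sum_i hB_i^*g^*gB_ih^*\Bigr).
\]
This is a pair of Hermitian matrices with equal traces. The derivative of $\mu$ at
$(I,I)$ in the direction $(\dot g,\dot h)$ is
\[
L^{-1}\bigl(E_1+\Psi(E_2),\ E_2+\Psi^*(E_1)\bigr),\qquad
E_1=\dot g+\dot g^*,\quad E_2=\dot h+\dot h^*.
\]
Here $(E_1,E_2)$ ranges over all pairs of Hermitian matrices. As a map of this pair, the
derivative is self-adjoint, and by Step~1 its kernel is spanned by $(I,-I)$. Its image is
therefore the space of all pairs with equal traces. By the submersion theorem, $\mu$
takes the value $(\operatorname{diag}P,\operatorname{diag}Q)$ whenever $P,Q$ are close
enough to uniform.

The bases have only finitely many orderings, so one neighbourhood works for all of them.
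Given positive $P,Q$ in this neighbourhood, we order the bases so that $P$ and $Q$ are
nondecreasing. We obtain a tensor $\psi$ of norm one whose reduced density matrices on
the second and third legs are $\operatorname{diag}P$ and $\operatorname{diag}Q$. It
arises from $S$ by upper triangular maps on these two legs.

\emph{Step 3: types.} Project $\psi^{\otimes d}$ onto the $y$-words and $z$-words whose
types are within $d^{-1/3}$ of $P$ and $Q$, and call the result $\psi_d$. By Chebyshev's
inequality, $\|\psi_d-\psi^{\otimes d}\|\to0$. By Fannes' inequality, the two reduced
density matrices of $\psi_d/\|\psi_d\|$ have von Neumann entropies $dH(P)+o(d)$ and
$dH(Q)+o(d)$. For any unit vector, $\log\zeta^\theta$ is at least the $\theta$-average of
the entropies of its reduced density matrices~\cite{CVZ23}. Hence
\begin{equation}\label{eq:half}
\log\zeta_{1/2}(\psi_d)\ge \tfrac d2\bigl(H(P)+H(Q)\bigr)-o(d).
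\end{equation}

By triangularity, a $y$-word of $S^{\otimes d}$ contributes to $\psi_d$ only if it is
letter by letter at least one of the retained words. As $P$ is nondecreasing, its
probability under $P^{\otimes d}$ is then at least $2^{-dH(P)-o(d)}$. So its type $P'$
satisfies
\begin{equation}\label{eq:KL}
H(P')+D(P'\|P)\le H(P)+o(1),
\end{equation}
where $D$ is the relative entropy. The analogous bound holds for the types $Q'$ of the
contributing $z$-words. Thus $\psi_d$ is a restriction of a sum of polynomially many
tensors $S^{\otimes d}[P',Q']$ with such types. One of them, say
$S^{\otimes d}[P_d,Q_d]$, also satisfies~\eqref{eq:half}. On the other hand, its
dimensions give
\[
\log\zeta_\xi(S^{\otimes d}[P_d,Q_d])\le d\bigl(\xi H(P_d)+(1-\xi)H(Q_d)\bigr)
\qquad(0\le\xi\le1).
\]
Take $\xi=1/2$ and compare with~\eqref{eq:half} and~\eqref{eq:KL}. We find that
$D(P_d\|P)+D(Q_d\|Q)\to0$, so $P_d\to P$ and $Q_d\to Q$, and that the slack in the last
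display is $o(d)$ at $\xi=1/2$. By~\eqref{eq:HN} the slack is a concave function of
$\xi$. Being nonnegative, it is everywhere at most twice its value at $1/2$. The lemma
now follows from~\eqref{eq:edge}.
\end{proof}

\subsection{Packing without loss}\label{sec:packing}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $G$ be the pencil from Lemma~\ref{lem:pencil}. We use the bases in which it has
normal form. Let its blocks be $G_1,\dots,G_r$, of sizes $k_i\times l_i$. We say that the
rows and columns of $G_i$ have \emph{class} $i$, and that the zero rows and columns have
class $0$. The \emph{pattern} of a word is the sequence of classes of its letters.

\emph{Parameters.} Put $K=\sum_ik_i$ and $\pi_i=k_i/K$, and let
\[
r_Y=\sum_i\pi_i\log^+(k_i/l_i),\qquad r_Z=\sum_i\pi_i\log^+(l_i/k_i).
\]
There is a wide block, so $r_Z>0$. Let $P^\circ$ give probability $\pi_i/k_i=1/K$ to each
row of class $i\ge1$. Let $Q^\circ$ give probability $\pi_i/l_i$ to each column of class
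$i\ge1$. Then
\[
H(P^\circ)=H(\pi)+\sum_i\pi_i\log k_i,\qquad H(Q^\circ)=H(\pi)+\sum_i\pi_i\log l_i .
\]
For a small rational $\eta>0$, define distributions $P$ and $Q$ by requiring that
$\eta P^\circ+(1-\eta)P$ and $\eta Q^\circ+(1-\eta)Q$ are uniform on $[L]$. Both $P$ and
$Q$ are constant on classes and within $O(\eta)$ of uniform, so their entropies are
$\log L-O(\eta^2)$. Put
\begin{align*}
\chi_Y&=\log L-\eta H(P^\circ)-(1-\eta)H(P),\\
\chi_Z&=\log L-\eta H(Q^\circ)-(1-\eta)H(Q).
\end{align*}
These numbers are nonnegative, and $\chi_Y-\chi_Z=\eta(r_Z-r_Y)+O(\eta^2)$. We fix
$\eta<K/L$ so small that Lemma~\ref{lem:bulk} applies to $P,Q$ and
\begin{equation}\label{eq:eta}
\chi_Y-\chi_Z+\eta r_Y\ge\eta r_Z/2 .
\end{equation}
None of these choices involves a spectral point. Now fix a spectral point $F$.

\emph{One set of positions.} Let $d\to\infty$ through integers for which $t=\eta d$ is a
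multiple of $K$. Let $\bar P,\bar Q$ be the distributions on classes induced by the types
$P_{d-t},Q_{d-t}$ of Lemma~\ref{lem:bulk}. Call a $y$-pattern of length $d$
\emph{admissible} if its type is $\eta\pi+(1-\eta)\bar P$. Call a $z$-pattern admissible
if its type is $\eta\pi+(1-\eta)\bar Q$. For a set $U\subseteq[d]$ of size $t$, we say
that an admissible pattern \emph{fits} $U$ if its type on $U$ is $\pi$. We say that it is
\emph{visible} to $U$ if it has no entry $0$ on $U$.

Let $S_U$ be the tensor product with $G$ at the positions in $U$ and $S$ at the other
positions. It arises from $S^{\otimes d}$ by a linear map on the first leg. In every term
of $S_U$, the $y$-pattern and the $z$-pattern agree on $U$ and have no entry $0$ there.
Let $R$ be the subtensor of $S_U$ on the patterns that fit $U$. Up to isomorphism it does
not depend on $U$. The permutations of the positions that preserve $U$ are automorphisms
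of $R$, and they act transitively on its $y$-patterns and on its $z$-patterns.

The tensor $R$ is the product of a factor on $U$ and a factor outside $U$. The second
factor restricts to $S^{\otimes(d-t)}[P_{d-t},Q_{d-t}]$. The first is a partial direct
sum, sharing the first leg, of $2^{tH(\pi)-o(t)}$ tensors isomorphic to
$\bigotimes_iG_i^{\otimes t\pi_i}$. By \eqref{eq:shared}, Lemma~\ref{lem:semistable}
and~\eqref{eq:split}, the value of $\log F$ on the first factor is at least
\[
tw\bigl(\rho H(P^\circ)+(1-\rho)H(Q^\circ)\bigr)
+t\Delta\bigl(\rho r_Y+(1-\rho)r_Z\bigr)-o(t).
\]
Together with Lemma~\ref{lem:bulk} this gives
\begin{equation}\label{eq:block}
\tfrac1d\log F(R)\ge w\bigl(\log L-\rho\chi_Y-(1-\rho)\chi_Z\bigr)
+\eta\Delta\bigl(\rho r_Y+(1-\rho)r_Z\bigr)-o(1).
\end{equation}
It remains to recover the losses $\chi_Y$ and $\chi_Z$.

\emph{Two probabilities.} Let $U$ be a uniformly random set of size $t$. By symmetry, the
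probability that a given admissible $z$-pattern fits $U$ equals the fraction of
admissible $z$-patterns that fit a given set. All admissible patterns contain the same
number of words, so we may count words instead. There are $L^d2^{-o(d)}$ words with an
admissible pattern, and $2^{tH(Q^\circ)+(d-t)H(Q)+o(d)}$ of them have a pattern that
fits. So
\begin{equation}\label{eq:probZ}
\Pr[\text{a given admissible $z$-pattern fits }U]=2^{-d\chi_Z+o(d)}.
\end{equation}
In the same way, an admissible $y$-pattern fits $U$ with probability
$2^{-d\chi_Y+o(d)}$. Such a pattern has $d_i=(k_i/L+o(1))d$ entries of class $i\ge1$. It
fits $\prod_i\binom{d_i}{t\pi_i}$ sets, and it is visible to $\binom{\sum_id_i}{t}$ sets.
All the ratios $t\pi_i/d_i$ have the same limit $\eta L/K$, so these two numbers agree up
to a factor $2^{o(d)}$. This is the reason for our choice of $\pi$. Hence
\begin{equation}\label{eq:probY}
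\Pr[\text{a given admissible $y$-pattern is visible to }U]=2^{-d\chi_Y+o(d)}.
\end{equation}

\emph{An array of sets.} We use random sets in the manner of Slepian--Wolf
coding~\cite{SW73}. Fix $\eps>0$, and let $M_Y=\ceil{2^{d(\chi_Y-3\eps)}}$ and
$M_Z=\ceil{2^{d(\chi_Z-3\eps)}}$. Choose independent uniformly random sets $U_{ef}$ of
size $t$, for $e\in[M_Z]$ and $f\in[M_Y]$.

We start from $S^{\otimes d}\otimes\mm{1,M_Z,1}$. This tensor consists of $M_Z$ copies of
$S^{\otimes d}$, indexed by $e$, which have their own $x$-variables and $y$-variables and
share their $z$-variables. We restrict it in three steps.
\begin{enumerate}
\item To the first leg of copy $e$, apply the linear map into a direct sum whose $f$th
component is the map that produces $S_{U_{ef}}$. This gives $\sum_{e,f}S_{U_{ef}}$, and
each summand has its own $x$-variables.
\item Set to zero all $y$-words and $z$-words whose pattern is not admissible.
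\item In copy $e$, keep a $y$-pattern only if it fits some $U_{ef}$ and is not visible to
any $U_{ef'}$ with $f'\ne f$. Assign it to this pair $(e,f)$.
\end{enumerate}
A summand only involves $y$-patterns that are visible to its set. So the summand $(e,f)$
now uses only the $y$-patterns assigned to it. These fit $U_{ef}$, and hence so do all
$z$-patterns that it uses. Let $C_f$ be the sum over $e$ of the restricted summands
$(e,f)$. The tensor that we have obtained is the partial direct sum of the $C_f$ sharing
the third leg.

Now consider one $C_f$ by itself, and set to zero every $z$-pattern that fits $U_{ef}$
for more than one $e$. This restricts $C_f$ to a direct sum $\bigoplus_eR_{ef}$. Each
$R_{ef}$ is a copy of $R$ from which some $y$-patterns and $z$-patterns have been
deleted.

Condition on $U_{ef}$. By \eqref{eq:probZ}, \eqref{eq:probY} and a union bound over the
$M_Y-1$ or $M_Z-1$ competing sets, each pattern of this copy is deleted with probability
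at most $2^{-2\eps d}$ when $d$ is large. Call $(e,f)$ \emph{good} if at most a fraction
$2^{-\eps d}$ of the $y$-patterns and of the $z$-patterns is deleted. By Markov's
inequality, $(e,f)$ is good with probability $1-o(1)$. So we can fix the sets in such a
way that at least three quarters of the pairs are good. Then, for at least half of the
indices $f$, at least half of the pairs $(e,f)$ are good. For these $f$,
Lemma~\ref{lem:holes} gives $F(C_f)\ge M_ZF(R)/(2C')$, with $C'$ independent of $d$. We
apply~\eqref{eq:shared} to these $C_f$, with uniform weights and exponent $v$, and obtain
\[
F(S)^d\,M_Z^{v}\ \ge\ (M_Y/2)^v\,\frac{M_Z\,F(R)}{2C'} .
\]

\emph{Conclusion.} Take logarithms and divide by $d$. Use~\eqref{eq:block}, let
$d\to\infty$, and then let $\eps\to0$. We get
\[
\log F(S)\ge w\log L+(v-w\rho)\chi_Y+\bigl(1-v-w(1-\rho)\bigr)\chi_Z
+\eta\Delta\bigl(\rho r_Y+(1-\rho)r_Z\bigr).
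\]
Since $v-w\rho=\rho\Delta$, the right side equals
\[
w\log L+(1-w)\chi_Z+\rho\Delta(\chi_Y-\chi_Z+\eta r_Y)+(1-\rho)\Delta\,\eta r_Z .
\]
By~\eqref{eq:eta} this is at least $w\log L+\Delta\eta r_Z/2$. As $F(S)=F(T)^2$ and
$L=n^2$, the theorem holds with $\gamma=\min(\eta r_Z/4,\,\log n)$.
\end{proof}

\subsection{From stable factors to the whole tensor}

\begin{lemma}\label{lem:assemble}
Let $T$ be an intermediate tensor that is not triangular. There is a $\gamma>0$ with the
following property. If real numbers $y,z$ satisfy $\xi y+(1-\xi)z\le\log\zeta_\xi(T)$ for
all $\xi\in[0,1]$, then there is an $(a',b',c')\in\cA(T)$ with
\[
b'+c'\ge y,\qquad a'+c'\ge z,\qquad \max(a',b')\ge\gamma.
\]
If $\dim Y=\dim Z$, then we can also require $\min(a',b')\ge\gamma$.
\end{lemma}
\begin{proof}
For each stable factor $T_i$ we choose $(a_i,b_i,c_i)\in\cA(T_i)$ with $b_i+c_i=\log k_i$
and $a_i+c_i=\log l_i$. We use Theorem~\ref{thm:stable} if $k_i=l_i\ge2$, and
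Lemma~\ref{lem:semistable} otherwise. Some factor is not of size $1\times1$, so some
$a_i$ or $b_i$ is positive. If $\dim Y=\dim Z$, then a factor with $k_i>l_i$ exists
exactly when one with $k_i<l_i$ exists. In that case some $a_i$ and some $b_j$ are both
positive.

Let $\xi\in[0,1]$ minimize $\phi(\xi)=\log\zeta_\xi(T)-\xi y-(1-\xi)z$, and put
$\pi_i=k_i^\xi l_i^{1-\xi}/\zeta_\xi(T)$. By~\eqref{eq:shared},
\[
(a',b',c'):=\sum_i\pi_i(a_i,b_i,c_i)+(0,0,H(\pi))\in\cA(T).
\]
We have $\pi_i\ge1/\max(\dim Y,\dim Z)$ for all $i$. This gives the required lower bounds
on $a'$ and $b'$, with a $\gamma$ that does not depend on $y,z$.

Put $s_Y=b'+c'-y$ and $s_Z=a'+c'-z$. From~\eqref{eq:HN} we compute
$\phi(\xi)=\xi s_Y+(1-\xi)s_Z$ and $\phi'(\xi)=s_Y-s_Z$. At an interior minimum,
$s_Y=s_Z=\phi(\xi)\ge0$. If $\xi=0$, then $s_Y\ge s_Z=\phi(0)\ge0$. The case $\xi=1$ is
symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
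Let $N=N(T)$. By~\eqref{eq:HN} we have $N\ge2$. Apply Lemma~\ref{lem:assemble} with
$y=z=\log N$. By symmetry we may assume that $b'\ge a'$, so that $b'>0$. We claim that
$(t,t,\log N-t)\in\cA(T)$ for all small $t>0$. If $a'>0$, an exchange gives the point
$(t,\,b'-a'+t,\,a'+c'-t)$. If $a'=0$, then $c'\ge\log N$, and an exchange gives
$(t,\,b'-t,\,c'-t)$. In both cases the claim follows by decreasing coordinates.

For large $p$ we may take $t=(\log N)/(p+1)$, and then $t(1,1,p)\in\cA(T)$. The theorem
follows from Lemma~\ref{lem:duality} and~\eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $\gamma$ be a constant for which Lemma~\ref{lem:assemble} holds for all orderings of
the legs, and put $\eps(T)=\gamma/\log n$. By symmetry, assume that $a$ is the smallest
coordinate. Let $\lambda=\log\AR(T)/B_T(a,b,c)$ and $(a_0,b_0,c_0)=\lambda(a,b,c)$. By
Lemma~\ref{lem:duality} it suffices to show that $(a_0,b_0,c_0)\in\cA(T)$. The definition
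of $B_T$ gives
\begin{equation}\label{eq:constraints}
\theta_1(a_0+b_0)+\theta_2(b_0+c_0)+\theta_3(a_0+c_0)\le\log\zeta^\theta(T)
\quad\text{for all }\theta.
\end{equation}
In particular $h:=b_0+c_0\le\log n$, and so $a_0\le\gamma$.

Use~\eqref{eq:constraints} with $\theta_1=0$. Lemma~\ref{lem:assemble} gives
$(a',b',c')\in\cA(T)$ with $b'+c'\ge h$, with $a'+c'\ge a_0+c_0$, and with
$a'\ge\gamma\ge a_0$. Make the exchange that subtracts $\min(a'-a_0,\,b')$ from the first
two coordinates. The first coordinate remains at least $a_0$, and the sum of the last two
remains at least $h$. The third coordinate becomes $a'+c'-a_0$ or $b'+c'$, and both are
at least $c_0$. Decreasing coordinates, we find a point $(a_0,h-c_1,c_1)\in\cA(T)$ with
$c_1\ge c_0$.

Interchanging the legs $X$ and $Z$ interchanges the last two coordinates of a shape. So
the same argument with $\theta_3=0$ gives a point $(a_0,h-c_2,c_2)\in\cA(T)$ with
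$h-c_2\ge b_0$, that is, with $c_2\le c_0$. The point $(a_0,b_0,c_0)$ lies on the segment
between these two points, and $\cA(T)$ is convex.
\end{proof}

\section{Converses for triangular tensors}\label{sec:tri}

\subsection{Zeroing out in the Coppersmith--Winograd tensors}

In this subsection and the next, the field is arbitrary. After interchanging the names of
$z_0$ and $z_{q+1}$, the Coppersmith--Winograd tensor is
\[
\CW_q=x_0\sum_{j=0}^{q+1}y_jz_j+\sum_{i=1}^qx_i(y_0z_i+y_iz_{q+1})+x_{q+1}y_0z_{q+1}.
\]
It is unipotent, and $\AR(\CW_q)=q+2$~\cite{CW90}. The following construction merges
blocks in the sense of~\cite{AFL15}. It does not use the results of
Section~\ref{sec:tools}.

\begin{lemma}\label{lem:cw}
Fix $q\ge2$ and a small $\eta>0$. Let $t\to\infty$, and put $k=2(q+2)t$ and
$m=q^{2\lfloor\eta t\rfloor}$. By setting variables of $\CW_q^{\otimes k}$ to zero one
can obtain $\mm{m,m,\ell}^{\oplus s}$, where
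\[
\ln(sm\ell)\ge k\ln(q+2)-\bigl((1+1/q)\eta^2+O(\eta^4)\bigr)t-o(t).
\]
Moreover, $\log_m\ell$ converges to a continuous function
$p(\eta)=\frac{(q+2)\ln(q+2)}{\eta\ln q}+O(1)$.
\end{lemma}
\begin{proof}
Set $x_{q+1}=0$. Give level $0$ to the index $0$, level $1$ to the indices $1,\dots,q$,
and level $2$ to the index $q+1$. The pattern of a word is its sequence of levels. In a
term with $x_0$, the levels of $y$ and $z$ agree. In any other term, the level of $z$ is
larger by one.

Let $h=\lfloor\eta t\rfloor$, and split the $k$ positions into two halves. Keep only the
words in which the levels $0,1,2$ occur the following numbers of times.
\[
\begin{array}{c|cc}
 &\text{first half}&\text{second half}\\\hline
y&(t+h,\ qt-h,\ t)&(t,\ qt+h,\ t-h)\\
z&(t-h,\ qt+h,\ t)&(t,\ qt-h,\ t+h)
\end{array}
\]
In every remaining term the level goes from $0$ to $1$ on a set $U_1$ of $2h$ positions
in the first half. It goes from $1$ to $2$ on a set $U_2$ of $2h$ positions in the second
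half, and it is unchanged elsewhere. The $x$-word determines $U=(U_1,U_2)$.

There are equally many $y$-patterns and $z$-patterns, say $\Lambda$ of each. A
$y$-pattern is \emph{compatible} with $U$ if it is $0$ on $U_1$ and $1$ on $U_2$. A
$z$-pattern is compatible with $U$ if it is $1$ on $U_1$ and $2$ on $U_2$. The patterns
compatible with $U$ form pairs that agree outside $U$. Let $\Lambda'$ be the number of
these pairs. The terms that belong to $U$ are $x_{ij}y_{je}z_{ei}$, where
$i\in[q]^{U_1}$, where $j\in[q]^{U_2}$, and where $e$ is the word outside $U$ that $y$
and $z$ have in common. So any $r$ of the pairs together form the tensor
$\mm{m,m,r\,q^{2(qt-h)}}$.

Choose $s_0=\ceil{\Lambda/(4\Lambda')}$ values of $U$ independently and uniformly at
random. A pair belonging to one choice is \emph{clean} if neither of its patterns is
compatible with another choice. This fails with probability at most
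$2(s_0-1)\Lambda'/\Lambda\le1/2$. Fix an outcome with at least $s_0\Lambda'/2$ clean
pairs. Then at least $s=\ceil{s_0/3}$ choices have at least $r=\ceil{\Lambda'/4}$ clean
pairs each. Keep the $x$-words of $s$ such choices and $r$ clean pairs for each of them,
and set all other variables to zero. The result is $\mm{m,m,\ell}^{\oplus s}$ with
$\ell=r\,q^{2(qt-h)}$, and $sm\ell\ge\Lambda q^{2qt}/48$.

For $h=0$, the number $\Lambda q^{2qt}$ would be $(q+2)^ke^{-o(t)}$. Compared with this
case, $\Lambda$ is multiplied by
\[
\frac{t!^2}{(t+h)!\,(t-h)!}\cdot\frac{(qt)!^2}{(qt+h)!\,(qt-h)!}
=\exp\Bigl(-\bigl(\eta^2+\eta^2/q+O(\eta^4)\bigr)t+o(t)\Bigr).
\]
This proves the first claim. Finally, $\Lambda'$ is the square of the multinomial
coefficient with parts $t-h$, $qt-h$ and $t$. By Stirling's formula, $(\ln\ell)/t$
converges to a continuous function of $\eta$ of the form $2(q+2)\ln(q+2)+O(\eta)$. Since
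$(\ln m)/t\to2\eta\ln q$, the second claim follows.
\end{proof}

\subsection{The barrier for unipotent tensors}

\begin{lemma}\label{lem:unipotent}
Let $T$ be a unipotent intermediate tensor of size $n\times n$, and let
$\sigma=\log_n\AR(T)$. Then $B_T(p)>\sigma(p+1)$ for all $p\ge1$. Moreover, there is a
$c>0$ such that $B_T(p)\ge\sigma(p+1)+c/(p\log^2p)$ for all large $p$.
\end{lemma}
\begin{proof}
Choose bases in which $T$ is upper triangular and the diagonal entries are multiples of
$x_0$. Every triple $(i,j,k)$ in the support has $j\le k$, and $j<k$ if $i\ne0$. Let $P$
be a distribution on the support, and let $\eta$ be the probability that $j<k$. Then
$H(P_1)=O(\eta\log(2/\eta))$. The means of $P_2$ and $P_3$ differ by at least $\eta$, so
one of these marginals has distance $\Omega(\eta)$ from uniform. By Pinsker's inequality,
$H(P_2)+H(P_3)\le2\log n-\Omega(\eta^2)$.

Take $\theta=(\tau,\frac{1-\tau}2,\frac{1-\tau}2)$ with $\tau$ small. Maximizing over
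$\eta$ gives
\[
\log\zeta^\theta(T)\le(1-\tau)\log n+O(\tau^2\log^2(1/\tau)).
\]
The numerator in~\eqref{eq:barrier} is $2\tau+(1-\tau)(p+1)$. Hence
\[
B_T(p)\ge\sigma\bigl(p+1+2\tau-O(p\,\tau^2\log^2(1/\tau))\bigr),
\]
with a constant that depends only on $T$. For the first claim take $\tau$ small enough.
For the second, take $\tau$ to be a small constant multiple of $1/(p\log^2p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cw}]
The lower bound follows from Lemma~\ref{lem:unipotent}. For the upper bound, given a
large $p$, choose $\eta$ with $p(\eta)=p$ in Lemma~\ref{lem:cw}. Then $\ell=m^{p+o(1)}$
as $t\to\infty$. Decreasing $m$ by a factor $m^{o(1)}$, and decreasing $\ell$ if
necessary, we obtain reductions of the form~\eqref{eq:reduction}. In the limit they give
\[
\omega_{\CW_q}(p)\le p+1+\frac{(1+1/q)\,\eta+O(\eta^3)}{2\ln q}.
\]
Now substitute $\eta=(1+o(1))(q+2)\ln(q+2)/(p\ln q)$.
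\end{proof}

\subsection{General triangular tensors}

\begin{proof}[Proof of Theorem~\ref{thm:triangular}]
Let $T$ have size $n\times n$, and write $\sigma=\sigma(T)$. The tensor has an invertible
slice, so it is semistable and $N(T)=n$. We will use the following consequence
of~\eqref{eq:shared}, with weights $(2/n,1/n,\dots,1/n)$. If $T$ degenerates to a partial
direct sum, sharing $X$, of a nonzero tensor $T_0$ and $n-2$ nonzero blocks of size
$1\times1$, then
\begin{equation}\label{eq:pad}
\log F(T)\ge w\log n+\tfrac2n\bigl(\log F(T_0)-w\bigr).
\end{equation}

\emph{Part (i).} We may assume that $I$ is a slice. Since $\dim X\ge2$, there is a slice
$A$ that is not scalar. Choose a basis that starts with $e_1$ and $e_2=Ae_1$. For
$g=\operatorname{diag}(\delta,\delta^{-1},1,\dots,1)$, the matrix $\delta^2gAg^{-1}$
tends to the matrix unit $E_{21}$ as $\delta\to0$. So~\eqref{eq:pad} holds with $T_0=W$,
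the structure tensor of $\CC[s]/(s^2)$.

Both $W^{\otimes2}$ and $\CW_2$ are isomorphic to the structure tensor of
$\CC[s,t]/(s^2,t^2)$, so $F(W)^2=F(\CW_2)$. We apply $F$ to the restriction in
Lemma~\ref{lem:cw} with $q=2$. Since $s\,m^{u+v}\ell^w\ge(sm\ell)^wm^\Delta$, we obtain
\[
\log F(W)\ge w(1-O(\eta^2))+\eta\Delta/8
\]
for small $\eta$, with a constant that does not depend on $F$. By~\eqref{eq:pad}, the
shape $(t,t,\log n-t-O(t^2))$ is achievable for all small $t$. Taking $t=(\log n)/(p+1)$,
we get $\lambda(1,1,p)\in\cA(T)$ with $\lambda=t(1-O(p^{-2}))$. Lemma~\ref{lem:duality}
now gives~(i).

\emph{Part (ii), sufficiency.} The tensor $T$ degenerates to its diagonal. If $T$ is not
unipotent, then two of the diagonal forms are linearly independent, and~\eqref{eq:pad}
holds with $T_0=\mm2$. If $\omega(p')=p'+1$, then every spectral point satisfies
$u+v+p'w\le p'+1$, that is, $\Delta\le(p'+1)(1-w)$. Together these give
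\[
\log F(T)\ge w\log n+\frac{2\Delta}{n(p'+1)}.
\]
So $(t,t,\log n-t)\in\cA(T)$ for small $t$, and $\omega_T(p)=\sigma(p+1)$ for large $p$.

\emph{Part (ii), necessity.} Suppose that $\omega_T(p)=\sigma(p+1)$. By
Lemma~\ref{lem:unipotent}, $T$ is not unipotent. We show that $\omega(p)=p+1$. If
$\sigma=1$, this follows from $\omega(p)\le\omega_T(p)$.

Let $\sigma>1$. A reduction~\eqref{eq:reduction} of shape $(1,1,p)$ has
$s\,m^{p+1}\le n^k$, so the bound that it proves is at least $(\sigma-1)k\log_mn+p+1$.
Hence $k\log_mn$ comes arbitrarily close to $p+1$. As $\cA(T)$ is closed, it contains
$\frac{\log n}{p+1}(1,1,p)$. By Lemma~\ref{lem:duality} there are restrictions
\[
M=\mm{m,m,\ceil{m^p}}\le T^{\otimes k}\quad\text{with } m\to\infty
\text{ and } n^k=m^{p+1+o(1)}.
\]

Fix $\eps>0$ and bases in which $T$ is upper triangular. Call a word in $[n]^k$
\emph{typical} if the average of its letters is within $\eps$ of $(n+1)/2$. By
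Hoeffding's inequality, the number of other words is at most $n^k2^{-ck}$ for some $c>0$
and all large $k$. Consider a typical $y$-word and a typical $z$-word that occur in the
same term. Their difference is a nonnegative integer vector with sum at most $2\eps k$.
So the subtensor of $T^{\otimes k}$ on the typical words has rank at most
\[
r=n^k\binom{k+\lfloor2\eps k\rfloor}{k}.
\]

View $M$ as a trilinear form. Restrict its second and third arguments to the subspaces
on which the restriction maps have no component along atypical words. These subspaces have
codimension at most $n^k2^{-ck}$. For large $k$, this is at most a fraction $2^{-ck/2}$
of the dimension of the two legs of $M$. On these subspaces $M$ has rank at most $r$.

Now consider all pairs of subspaces of the same dimensions on which $M$ has border rank
at most $r$. They form a nonempty closed subset of a product of two Grassmannians. This
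subset is invariant under the torus that rescales the three indices of $M$, so it
contains a fixed point of the torus. The variables of each leg have distinct weights, so
the fixed point is a pair of coordinate subspaces. We apply Lemma~\ref{lem:holes}, with
single variables as parts and with the group that permutes the values of each index. It
gives $\AR(M)=O(r)$, and therefore $m^{\omega(p)}=O(r)$. Letting $m\to\infty$ and then
$\eps\to0$, we obtain $\omega(p)\le p+1$.
\end{proof}

\subsection{Some explicit values}

Table~\ref{tab} lists the constants of Theorem~\ref{thm:cw} for small $q$. We have not
optimized the construction. The bound of~\cite{Uzn26} has constant $1/4$, and it uses an
unbounded family of polynomial multiplication tensors. We do not know whether one fixed
Coppersmith--Winograd tensor can reach that constant.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
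$q$ & 2&3&4&5&6&7&8\\
\midrule
$C_q$ & 8.66&4.45&3.50&3.16&3.03&2.99&3.00\\
\bottomrule
\end{tabular}
\caption{Zeroing out in powers of $\CW_q$ proves $\omega(p)\le p+1+(C_q+o(1))/p$ as
$p\to\infty$. The values are rounded up.}
\label{tab}
\end{table}

\begin{thebibliography}{AvdBZ26}

\bibitem[AFL15]{AFL15}
A.~Ambainis, Y.~Filmus and F.~Le~Gall.
Fast matrix multiplication: limitations of the Coppersmith--Winograd method.
In \emph{STOC 2015}, pages 585--593.

\bibitem[Alm19]{Alm19}
J.~Alman. Limits on the universal method for matrix multiplication.
In \emph{CCC 2019}, pages 12:1--12:24.

\bibitem[ALP26]{ALP26}
J.~Alman, B.~Li and K.~Pratt. The edge of the asymptotic spectrum of tensors.
arXiv:2604.01386, 2026.

\bibitem[AvdBZ26]{AvdBZ26}
A.~Amanov, M.~van den Berg and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[CLLZ20]{CLLZ20}
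M.~Christandl, F.~Le~Gall, V.~Lysikov and J.~Zuiddam.
Barriers for rectangular matrix multiplication. arXiv:2003.03019, 2020.

\bibitem[CVZ19]{CVZ19}
M.~Christandl, P.~Vrana and J.~Zuiddam.
Barriers for fast matrix multiplication from irreversibility.
In \emph{CCC 2019}, pages 26:1--26:17.

\bibitem[CVZ23]{CVZ23}
M.~Christandl, P.~Vrana and J.~Zuiddam.
Universal points in the asymptotic spectrum of tensors.
\emph{J. Amer. Math. Soc.}, 36:31--79, 2023.

\bibitem[CW90]{CW90}
D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions.
\emph{J. Symb. Comput.}, 9(3):251--280, 1990.

\bibitem[DLSW26]{DLSW26}
M.~L.~Do\u{g}an, V.~Lysikov, K.~Sakabe and M.~Walter.
Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716, 2026.

\bibitem[DWZ23]{DWZ23}
R.~Duan, H.~Wu and R.~Zhou. Faster matrix multiplication via asymmetric hashing.
In \emph{FOCS 2023}, pages 2129--2138.

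\bibitem[Fra18]{Fra18}
C.~Franks. Operator scaling with specified marginals. In \emph{STOC 2018}.

\bibitem[Gan59]{Gan59}
F.~R.~Gantmacher. \emph{The Theory of Matrices}, volume~2. Chelsea, 1959.

\bibitem[Kin94]{Kin94}
A.~D.~King. Moduli of representations of finite dimensional algebras.
\emph{Quart. J. Math. Oxford}, 45:515--530, 1994.

\bibitem[Li26]{Li26}
B.~Li. Semidirect sums of tensors and the matrix multiplication exponent.
arXiv:2611.04175, 2026.

\bibitem[LR83]{LR83}
G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix
multiplication. \emph{Theor. Comput. Sci.}, 23:171--185, 1983.

\bibitem[MT55]{MT55}
T.~S.~Motzkin and O.~Taussky. Pairs of matrices with property L.~II.
\emph{Trans. Amer. Math. Soc.}, 80:387--401, 1955.

\bibitem[Ope26]{Ope26}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, \texttt{github.com/openai/math}, 2026.

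\bibitem[Str87]{Str87}
V.~Strassen. Relative bilinear complexity and matrix multiplication.
\emph{J. reine angew. Math.}, 375/376:406--443, 1987.

\bibitem[Str88]{Str88}
V.~Strassen. The asymptotic spectrum of tensors.
\emph{J. reine angew. Math.}, 384:102--152, 1988.

\bibitem[Str91]{Str91}
V.~Strassen. Degeneration and complexity of bilinear maps: some asymptotic spectra.
\emph{J. reine angew. Math.}, 413:127--180, 1991.

\bibitem[SW73]{SW73}
D.~Slepian and J.~K.~Wolf. Noiseless coding of correlated information sources.
\emph{IEEE Trans. Inform. Theory}, 19(4):471--480, 1973.

\bibitem[Uzn26]{Uzn26}
P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\bibitem[VXXZ24]{VXXZ24}
V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou.
New bounds for matrix multiplication: from alpha to omega. In \emph{SODA 2024}.

\end{thebibliography}

\end{document}
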